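# Predicting what controlled real-time search learns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shimbo and Ishida gave the Learning Real-Time A\* algorithm (LRTA\*) two controls: a weight ε on the initial heuristic, and a bound δ on the exploration allowed in each trial. They analyzed the controls separately and proposed their combination, εδ-LRTA\*. We ask whether the outcome of this learning process can be foreseen without running it. The answer changes exactly at δ = 2(1+ε). At or above this value, the trials converge to an ε-optimal path that can be computed in polynomial time. For every smaller positive δ, it is PSPACE-complete to decide whether the trials eventually become ε-optimal. Even when the limit is easy, as it is for plain LRTA\*, it is PSPACE-complete to decide whether some trial will cost more than the preceding one. Both hardness results hold on one fixed undirected graph, with weighted consistent heuristics and without ties. They rest on a construction in which the LRTA\* rule itself executes a counter machine.

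*Keywords:* Real-time heuristic search; Convergence process; Stability; PSPACE-completeness; Reversible computation

## 1. Introduction

A real-time search agent improves by solving the same problem repeatedly. LRTA\* [12] eventually follows optimal paths, but it may explore at length, and a good trial may be followed by a very poor one. Shimbo and Ishida [10,15] introduced a control for each difficulty. *Weighted LRTA\** lets the initial heuristic overestimate by a factor of $1+\varepsilon$, and converges to paths within that factor of optimal. *Upper-bounded LRTA\** limits each trial to $1+\delta$ times the cost of a known route, and converges to optimal paths if $\delta\ge2$. The combination, εδ-LRTA\*, is illustrated in [15, Section 5.5] with $\varepsilon=0.4$ and $\delta=2$, but no theorem is given for it.

A designer who has a model of the environment will want to know what a given setting does before deploying the agent. Will the agent end up on a good path? Will its performance ever deteriorate on the way? Simulation answers both questions, but it can take time exponential in the number of digits of the costs. That alone does not make the questions hard. LRTA\* can be just as slow, yet Dijkstra's algorithm gives its final solution cost at once.

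We determine the complexity of both questions. Fix rational parameters $\varepsilon\ge0$ and $\delta>0$.

- If $\delta\ge2(1+\varepsilon)$, the algorithm converges to an ε-optimal path that is computable in polynomial time (Theorem 3.3).
- If $\delta<2(1+\varepsilon)$, deciding whether it converges to ε-optimal paths is PSPACE-complete (Theorem 5.2).
- If $\delta\ge2(1+\varepsilon)$, and also for plain LRTA\*, deciding whether the trial costs are nonincreasing is PSPACE-complete (Theorem 5.3).

In particular, the constant 2 in [15] is sharp, and the two guarantees proved there do not combine at $\varepsilon=0.4$, $\delta=2$.

The first result is elementary. Our main contribution is the pair of hardness results, which hold even when the graph is fixed and the input consists only of action costs and initial estimates.

Section 2 defines the algorithm and the prediction problems, and Section 3 treats large δ. Section 4 shows how LRTA\* computes, and Section 5 derives the hardness theorems. Section 6 discusses related work, and Section 7 concludes.

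## 2. The εδ-LRTA\* algorithm

### 2.1. State space and heuristic function

A state space is a finite connected undirected graph on a set $X$ of states, with positive edge costs $k(x,y)$, an initial state $s$, and a nonempty set $G$ of goals. Paths may repeat states. We write $h^*(x)$ for the least cost of a path from $x$ to a goal. A path from $s$ to a goal is *ε-optimal* if it costs at most $(1+\varepsilon)h^*(s)$.

The initial heuristic $h_0$ is always *ε-admissible*, meaning $0\le h_0\le(1+\varepsilon)h^*$. We call a nonnegative function $h_0$ *ε-consistent* if it vanishes on goals and
$$|h_0(x)-h_0(y)|\le(1+\varepsilon)k(x,y)$$
on every edge. Such a function is $1+\varepsilon$ times a consistent heuristic, so it is ε-admissible.

### 2.2. The algorithm

The problem solver keeps two tables from trial to trial. The table $h$ starts as $h_0$. The table $u$ of upper bounds starts as 0 on goals and $\infty$ elsewhere. At a state $x$, we call $k(x,y)+h(y)$ the *offer* of the neighbor $y$.

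**Algorithm 1** (*One trial of εδ-LRTA\** [15]). Set $x\leftarrow s$ and $\theta\leftarrow(1+\delta)u(s)$. Repeat the following until $x\in G$.

- (a) For every neighbor $y$, set $u(y)\leftarrow\min\{u(y),\,k(x,y)+u(x)\}$.
- (b) Set $h(x)\leftarrow\max\{h(x),\,\min_y[k(x,y)+h(y)]\}$ and $u(x)\leftarrow\min\{u(x),\,\min_y[k(x,y)+u(y)]\}$, where $y$ ranges over all neighbors.
- (c) Call a neighbor $y$ *safe* if $k(x,y)+u(y)\le\theta$. Choose a safe neighbor $y$ of least offer.
- (d) Set $\theta\leftarrow\theta-k(x,y)$ and $x\leftarrow y$.

Ties are broken by a fixed order of the states. If $\theta=\infty$, every neighbor is safe. Thus $\delta=\infty$ gives weighted LRTA\*, $\varepsilon=0$ gives upper-bounded LRTA\*, and the two together give LRTA\*.

Every trial terminates. If $\theta$ is infinite, the trial costs at most $(1+\varepsilon)\sum_x h^*(x)$ [15, Lemma 3.3 and Theorem 3.4]. Otherwise it costs at most the initial $\theta$ [15, Theorems 4.9 and 4.10]; the proofs for this case do not involve $h$.

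Section 4.5 of [15] describes an optional *first-trial update*. After trial 1, it lowers $u(x)$ at each visited state to the cost of the part of the trial following the last visit to $x$. All our results hold with or without this update.

Say that an edge has been *crossed* if step (a) or (b) has lowered $u$ at one end by way of the other, or if the first-trial update has used the edge. This requires that the problem solver has visited a non-goal end of the edge. The second part of the next lemma is the argument of [15, Lemma 4.11 and Proposition 4.12].

**Lemma 2.1.**

1. *Every finite $u(x)$ is the cost of a path from $x$ to a goal along crossed edges. In particular, $u\ge h^*$.*
2. *Suppose that a trial began with $u(s)=U$ and has reached $x$ at cost $c$. Then every neighbor $y$ with $c+k(x,y)\le\delta U/2$ is safe.*

**Proof.** Part 1 follows by induction on the updates. For part 2, step (a) gives $u(x)\le U+c$ by induction along the trial, and then $u(y)\le U+c+k(x,y)$. Hence
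$$k(x,y)+u(y)\le U+c+2k(x,y)\le(1+\delta)U-c=\theta.\qquad\square$$

### 2.3. Two prediction problems

Fix a rational $\varepsilon\ge0$, and let $\delta$ be a fixed positive rational or $\infty$. An instance consists of a state space and an ε-admissible $h_0$, with rational numbers written in binary. Let $C_i$ be the cost of trial $i$.

- CONVERGENCE: are all but finitely many trials ε-optimal?
- MONOTONICITY: is $C_1\ge C_2\ge C_3\ge\cdots$?

The second problem asks whether the instability index $\mathrm{SOD}=\sum_i\max\{0,C_{i+1}-C_i\}$ of [15, Section 5.4.2] is zero.

**Proposition 2.2.** *Both problems are in PSPACE.*

**Proof.** See Appendix A.1. □

## 3. Learning with a large exploration bound

When δ is large, the limit of learning can be described without reference to the learning process.

**Definition 3.1.** Let
$$H(x)=\min_{(x_0,\dots,x_n)}\ \max_{0\le t\le n}\Big[\sum_{i=1}^{t}k(x_{i-1},x_i)+h_0(x_t)\Big],$$
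where the minimum is over paths from $x_0=x$ to a goal. The *$H$-path* starts at $s$ and repeatedly moves from $x$ to the first neighbor $y$, in the tie-breaking order, that minimizes $k(x,y)+H(y)$. It stops at a goal.

The function $H$ vanishes on goals. Elsewhere it satisfies
$$H(x)=\max\{h_0(x),\ \min_y[k(x,y)+H(y)]\}.\tag{1}$$
Removing a cycle from a path cannot increase the maximum in the definition. So $H$ is obtained by applying (1) to all non-goal states $|X|$ times, starting from $\infty$. By (1), $H$ drops by at least the edge cost at each step of the $H$-path. This path therefore reaches a goal at cost at most $H(s)$.

**Lemma 3.2.** *At all times, $h_0\le h\le H\le(1+\varepsilon)h^*$. The table $h$ changes only finitely often.*

**Proof.** Initially $h=h_0\le H$, and by (1) step (b) preserves $h\le H$. Evaluating Definition 3.1 on an optimal path gives $H\le(1+\varepsilon)h^*$. Every value of $h$ is a value of $h_0$ plus a sum of edge costs. Only finitely many such numbers are at most $\max H$, and $h$ never decreases. □

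**Theorem 3.3.** *If $\delta\ge2(1+\varepsilon)$, all but finitely many trials follow the $H$-path. This path is ε-optimal and computable in polynomial time.*

**Proof.** Consider a trial that begins after the last change of $h$, with $u(s)=U$. We show by induction that $c+h(x)\le h(s)$ whenever the trial reaches $x$ at cost $c$.

Let $y$ be any neighbor of $x$ of least offer. Since $h(x)$ is not raised,
$$k(x,y)+h(y)\le h(x).\tag{2}$$
Hence $c+k(x,y)\le h(s)\le(1+\varepsilon)h^*(s)\le\delta U/2$, and $y$ is safe by Lemma 2.1. The problem solver therefore takes the first neighbor of least offer, and (2) continues the induction.

Now sum (2) along the trial from any of its states $x$ to any later state, and use $h\ge h_0$. This gives $h(x)\ge H(x)$, so $h=H$ along the trial. If $y$ is chosen at $x$ and $y'$ is another neighbor, then
$$k(x,y)+H(y)=k(x,y)+h(y)\le k(x,y')+h(y')\le k(x,y')+H(y').$$
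The first inequality is strict if $y'$ precedes $y$. So the trial is the $H$-path. The remaining claims follow from the discussion of (1) and Lemma 3.2. □

## 4. Computing with LRTA\*

This section concerns a single trial with $\theta=\infty$. Suppose the problem solver circulates in a region whose estimates keep rising. At each move, the estimate ahead is copied backward, with an edge cost added. Estimates thus flow against the direction of travel. Where the route has parallel branches, the smallest estimate is taken first, so one estimate can overtake another. We use overtaking as a conditional instruction.

### 4.1. Register programs

**Definition 4.1.** A *program* on vectors $z\in\mathbb Q^m$ is a finite sequence of instructions of two kinds. A *translation* adds a constant vector. An *exchange* at position $i$ with parameter $c>0$ acts on $(p,q,r)=(z_i,z_{i+1},z_{i+2})$ by
$$(p,q,r)\mapsto\begin{cases}(p,\,q,\,r+c)&\text{if }p<q<r,\\(q,\,r,\,p)&\text{if }q<r<p<q+c,\end{cases}\tag{3}$$
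and is undefined otherwise. The *shape* of a program consists of $m$ and the sequence of positions of its exchanges.

**Proposition 4.2.** *There is a shape, with $m\ge6$ even, for which the following problem is PSPACE-hard. The input is a program $F$ of that shape, a vector $z$, and positive integers $N,W$ in binary. It is promised that $F^{N+1}(z)$ is defined, that all registers stay in $[-W,W]$ during its computation, and that the first entry $F^N(z)_1$ is a nonnegative integer. The question is whether $F^N(z)_1\ge1$.*

**Proof.** See Appendix A.2. □

Fix such an instance. For $b\in\mathbb Z$, put
$$z^b=F^{e(b)}(z),\qquad e(b)=\min\{N,\max\{0,\lfloor b/L\rfloor\}\},\tag{4}$$
where the positive integer $L$ will be chosen from the shape alone.

### 4.2. Streams and stations

**Definition 4.3.** A *stream* is a strictly increasing sequence $(v_t)_{t\in\mathbb Z}$. A *station* has $d$ *lanes*, and each lane $\ell$ has a constant *delay* $\gamma_\ell\in\mathbb Q$. The station *turns $v$ into $v'$* if its lanes can be assigned contents at all integer times so that the following holds. At step $t$, exactly one lane $\ell$ has the least content, and this content is $v'_t$. That lane is *used*: its content is replaced by $v_{t+d}+\gamma_\ell$. The other lanes do not change.

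Given a period $P$ and an *offset* $\beta\in\mathbb Q^m$, we encode a sequence of vectors $(\zeta^b)_{b\in\mathbb Z}$ by
$$v_{bm+i}=bP+\beta_i+\zeta^b_i\qquad(1\le i\le m).$$
We take $P=mR$, and call $\beta_i=(i-\frac12)R$ the *standard offset*.

**Lemma 4.4.** *One can compute in polynomial time a number $R>4W$ and stations $1,\dots,S$ for which there are streams $v^0,\dots,v^S$ with the following properties.*

1. *Station $j$ turns $v^{j-1}$ into $v^j$.*
2. *The streams $v^0$ and $v^S$ encode $(z^b)$ and $(F(z^b))$, respectively, with the standard offset.*
3. *Every lane is used at least once in any $m$ consecutive steps.*
4. *All delays satisfy $|\gamma_\ell|<P$, and $v^j_{t+m}-v^j_t<2P$ for all $j,t$.*

*The number $S$ and the numbers $d_j$ of lanes depend only on the shape of $F$.*

**Proof.** Consider an exchange at position $i$ with parameter $c$. Choose an offset with
$$\beta_1>W,\qquad\beta_{i+1}=\beta_{i+2}=\beta_i+c,\qquad\beta_{l+1}-\beta_l>2W+c\quad(l\ne i,i+1).$$
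Choose $R>4W$ so large that $\beta_m+W+c<P$ for every exchange of $F$.

Let $v$ encode, with this offset, the vectors that reach the exchange when $F$ is applied to the $z^b$. Both cases of (3) have $p<q+c$ and $q<r$, so $v$ is strictly increasing. Moreover, $v_{t+1}-v_t>c$ unless $t\equiv i$ or $i+1\pmod m$.

Use a station with a *slow* lane of delay $c$ and a *fast* lane of delay 0. Call it *normal* before step $t$ if its lanes hold $v_t$ and $v_{t+1}$, where the term whose index has the parity of $i$ is in the slow lane and is increased by $c$. If $t\not\equiv i,i+1,i+2\pmod m$, a normal station emits the term with index $t$ and remains normal.

Suppose $t\equiv i\pmod m$. Since $m$ is even, the slow lane holds $v_t+c$. The next three steps are as follows.

| Case of (3) | Lanes used | Values emitted |
|---|---|---|
| first | slow, fast, slow | $v_t+c,\ v_{t+1},\ v_{t+2}+c$ |
| second | fast, fast, slow | $v_{t+1},\ v_{t+2},\ v_t+c$ |

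The third step uses $v_{t+3}>v_{t+2}+c$. In both cases the fast lane then holds $v_{t+3}$ and the slow lane holds $v_{t+4}+c$, so the station is normal again.

Subtracting $bP+\beta_{i+1}$ from the three emitted values gives exactly (3). Every other position receives a constant, 0 or $c$. The output therefore encodes the results of the exchange with a new offset that does not depend on $b$. It is strictly increasing because the least content is always unique and is replaced by a larger one. Each lane is used at least once in any four consecutive steps.

It remains to perform the translations and to change offsets before, between and after the exchanges. Each such task adds a constant $\gamma_l$ to all terms with index congruent to $l$ modulo $m$, and its result is a stream. Use $m$ lanes with delays $\gamma_1,\dots,\gamma_m$. Before step $t$, let lane $l$ hold $v_{t'}+\gamma_l$, where $t'\equiv l\pmod m$ and $t\le t'<t+m$. Since the desired output is increasing, the lanes are used cyclically and emit it.

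In every stream constructed, the terms with indices $bm+1,\dots,bm+m$ lie in $(bP,(b+1)P)$. This gives property 4. □

### 4.3. The ring

We now join the stations into an undirected graph that feeds their output back to their input. The main point is to keep the problem solver from ever turning around.

Put $K=2P$ and create states $x_0,\dots,x_S$. Each lane $\ell$ of station $j$ becomes a state with two edges,
$$k(x_j,\ell)=K+\gamma_\ell,\qquad k(\ell,x_{j-1})=K.$$
Both costs exceed $P$. Define $\lambda_0=0$ and $\lambda_j=\lambda_{j-1}+d_j+1$, and put
$$\rho=Lm-\lambda_S+1,\qquad\kappa=\frac{LP-2KS}{\rho}=R\,\frac{Lm-4mS}{Lm-\lambda_S+1}.$$
Fix $L$, depending only on the shape, so that $\rho\ge3$ and $\kappa>3R/4$. Add a return path $x_0=y_0,y_1,\dots,y_\rho=x_S$ whose edges cost $\kappa$. We call this graph the *ring*. It depends only on the shape.

An *exit* is an additional neighbor whose offer stays constant until the problem solver moves to it. We temporarily allow negative estimates; a constant will be added in Section 5.

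**Proposition 4.5.** *From an instance of Proposition 4.2, one can compute in polynomial time positive costs and initial estimates on the ring, and rationals $\xi>0$, $\tau_{\rm yes}$, $\tau_{\rm no}$, with the following properties. Attach an exit with offer $\tau_{\rm yes}$ to $x_0$ and an exit with offer $\tau_{\rm no}$ to $y_1$, and start LRTA\* at $x_S$.*

1. *The problem solver meets no ties. It takes the first exit if the answer is yes, and the second otherwise.*
2. *Initially $|h(x)-h(y)|\le k(x,y)$ on every ring edge, $h(x_0)<\tau_{\rm yes}$, and $h(y_1)<\tau_{\rm no}$.*
3. *Both exit offers, and all estimates ever held in the ring, lie in $(-\frac12,\frac12)$. The travel cost inside the ring is less than $\frac12$.*
4. *The estimate of $x_S$ is initially $-2\xi$, and is positive when the problem solver leaves.*

**Proof.** We use the costs defined above and rescale at the end.

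*The schedule.* Lap $t$ starts at $x_S$. For $j=S,\dots,1$, it goes from $x_j$ to $x_{j-1}$ through the lane that station $j$ uses at step $t-\lambda_j$. It then follows the return path to $x_S$. Call this direction of travel *forward*. The intended estimates after lap $t$ are
$$\begin{aligned}h_t(x_j)&=v^j_{t-\lambda_j}+2Kj,\\h_t(y_i)&=v^0_{t+i}-i\kappa\qquad(0\le i<\rho),\\h_t(\ell)&=(\text{content of }\ell\text{ after step }t-\lambda_j)+2Kj-K-\gamma_\ell,\end{aligned}\tag{5}$$
where $\ell$ is a lane of station $j$. Each state visited in a lap has its estimate strictly increased.

We check that the new estimate is the least forward offer, and that the scheduled move is the only one attaining it.

- At $x_j$, the forward offers are the lane contents plus $2Kj$, so the claim is the definition of a station.
- At the lane used, the forward offer is $K+h_{t-1}(x_{j-1})$. This equals $h_t(\ell)$ because $t-1-\lambda_{j-1}=(t-\lambda_j)+d_j$.
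- At $y_i$ with $i\le\rho-2$, the forward offer is $\kappa+h_{t-1}(y_{i+1})=h_t(y_i)$.
- At $y_{\rho-1}$, the forward offer is $\kappa+h_t(x_S)$. It equals $h_t(y_{\rho-1})$ precisely when $v^0_{t'+Lm}=v^S_{t'}+LP$, where $t'=t-\lambda_S$.

The first three statements hold for all $t\in\mathbb Z$. The last condition holds for $1\le t'\le NLm$, since (4) gives $z^{b+L}=F(z^b)$ for $0\le b<NL$.

Take $h_{t_0}$, with $t_0=\lambda_S+1$, as the initial table. It is computable in polynomial time, since it involves only the computations of $F$ on $z$ and $F(z)$.

*No backward moves.* Let $(x,y)$ be a forward edge. Consider any moment of the schedule from the end of lap $t_0$ to the end of lap $\lambda_S+NLm$. Let $\eta$ be the estimate that $y$ had when the schedule last traversed this edge, possibly in a lap $t\le t_0$. At that traversal $x$ received the value $k(x,y)+\eta$. So now $h(x)\ge k(x,y)+\eta$.

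We claim that $h(y)-\eta<2k(x,y)$.

- An edge incident to a lane is traversed at least once in $m$ laps. The increase is then a difference of stream terms at most $m$ apart, which is less than $2P<2k(x,y)$.
- An edge of the return path is traversed in every lap. The increase is then at most one gap of $v^0$ or $v^S$, which is at most $R+2W<3R/2<2\kappa$.

It follows that
$$h(y)<k(x,y)+h(x).\tag{6}$$
This holds in particular just after $y$ receives its scheduled value. Every backward offer therefore exceeds the least forward offer. By induction, LRTA\* follows the schedule without ties until an exit intervenes.

We also have $h(x)\le k(x,y)+h(y)$, because $x$ was last assigned its least forward offer and estimates only rise. Together with (6), this proves the edge inequalities in property 2.

*The exits.* Put
$$t^*=NLm+1,\qquad\tau_{\rm yes}=NLP+\frac R2+\frac12,\qquad\tau_{\rm no}=NLP+R-\kappa.$$
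Then $t_0<t^*\le\lambda_S+NLm$. For $t<t^*$, formula (5) gives
$$h_t(x_0)<NLP<\tau_{\rm yes},\qquad h_t(y_1)\le NLP+R/2+W-\kappa<\tau_{\rm no}.$$
This completes property 2 and shows that no exit is taken before lap $t^*$.

In lap $t^*$, the forward offer at $x_0$ is $NLP+R/2+F^N(z)_1$. The exit there is taken exactly when $F^N(z)_1\ge1$. Otherwise the problem solver moves to $y_1$. The forward offer at $y_1$ is at least $NLP+3R/2-W-\kappa>\tau_{\rm no}$, so the second exit is taken. This proves property 1.

*Normalization.* Subtract $\frac12[h_{t_0}(x_S)+h_{t_0+1}(x_S)]$ from all estimates and exit offers. This gives property 4 for a suitable $\xi$. The estimates up to lap $t^*$ have an explicit bound of polynomial bit length by (5). The travel cost is at most $t^*$ times the sum of the edge costs. Multiplying all costs, estimates and offers by a sufficiently small positive rational of polynomial bit length gives property 3. Neither operation changes any decision. □

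## 5. Hardness of prediction

Theorem 3.3 shows that the estimates $h$ alone cannot make the outcome of the ring matter in the limit. The upper bounds $u$ can. We arrange that one exit leads through a state whose upper bound is needed to make the good path safe.

### 5.1. The state space

Add nine states to the ring: the initial state $s$, the only goal $g$, and seven states named *yes*, *no*, *bait*, *old*, *mid*, *far* and *hid*. The construction uses rational parameters
$$w\ge1,\qquad 1/w\le\sigma\le1,\qquad n\ge10,\qquad 1\le a\le n+1.$$
Put $U=\sigma n+4$. The new edges are listed below. They define a fixed graph $\Gamma$.

| Edge | Cost | Edge | Cost |
|---|---|---|---|
| $s$–$x_S$ | $2$ | $s$–old | $4$ |
| $x_0$–yes | $2+\tau_{\rm yes}$ | old–$g$ | $\sigma n$ |
| yes–far | $n$ | $s$–mid | $a$ |
| $y_1$–no | $3+\tau_{\rm no}$ | mid–far | $n+2-a$ |
| no–old | $3$ | far–$g$ | $1$ |
| $s$–bait | $4$ | $s$–hid | $4$ |
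| bait–old | $2$ | hid–$g$ | $n/w$ |

On the ring, let $h_0$ be the initial table of Proposition 4.5 plus $n+1$. On the other states, define it as follows.

| State | $s$ | yes | no | bait | old | hid | mid | far | $g$ |
|---|---|---|---|---|---|---|---|---|---|
| $h_0$ | $n+2$ | $n-1$ | $n-2$ | $n-1-\xi$ | $n$ | $n$ | $n+3-a$ | $1$ | $0$ |

Proposition 4.5 gives $\xi<\frac14$. By that proposition and the two tables, $|h_0(x)-h_0(y)|\le k(x,y)$ on every edge except possibly old–$g$ and hid–$g$. On these two edges the difference is at most $wk(x,y)$. So $h_0$ is ε-consistent whenever $w\le1+\varepsilon$.

**Lemma 5.1.** *Suppose $\delta U\ge12$.*

1. *For a yes-instance, trial 1 goes through the ring, yes and far, and $n+4<C_1<n+6$. For a no-instance, it goes through the ring, no and old, and $C_1>\sigma n+7$.*
2. *Trial 2 is $(s,\mathrm{bait},\mathrm{old},g)$, and $C_2=\sigma n+6$.*
3. *Trial 3 begins with $u(s)\ge U$.*
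4. *From trial 3 on, the unique neighbors of least offer at $s$, mid and far are mid, far and $g$, respectively.*

*No tie occurs in the first two trials.*

**Proof.** The initial offers at $s$ are $n+3-2\xi$ from $x_S$, $n+3-\xi$ from bait, $n+3$ from mid, and $n+4$ from old and hid. Trial 1 has $\theta=\infty$ and enters the ring. At $x_S$, the offer of $s$ exceeds $n+4$ and is never least. The offers of yes and no are $n+1+\tau_{\rm yes}$ and $n+1+\tau_{\rm no}$, so Proposition 4.5 applies.

At yes, the offer of far is $n+1$, and the offer back is $n+3+2\tau_{\rm yes}>n+2$. At no, the offer of old is $n+3$, and the offer back is $n+4+2\tau_{\rm no}>n+3$. At far, the goal offers 1 and all other offers are larger. At old, the goal offers $\sigma n\le n$ and all other offers exceed $n$. Adding up the costs gives part 1.

We next claim that $u(s)\ge U$ at the start of trial 2, and for as long as the problem solver then stays within $s$, bait and old. The edge hid–$g$ has not been crossed. Neither has mid–far: far was visited at most once, and both $u(\mathrm{far})$ and $u(\mathrm{mid})$ were infinite on arrival. Every path from $s$ to $g$ that avoids these two edges costs at least $U$. Lemma 2.1 gives the claim.

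After trial 1, the offer of $x_S$ at $s$ exceeds $n+3$, so bait has the least offer. At bait, the least offer is $n+2$, from old. These two moves cost $6\le\delta U/2$ and are safe. The remaining limit is at least $(1+\delta)U-6\ge\sigma n$, so the move to $g$ is safe too. This proves parts 2 and 3.

The offer of bait at $s$ is now $n+6$. The estimates of mid and far equal the costs of the paths $(\mathrm{mid},\mathrm{far},g)$ and $(\mathrm{far},g)$, so they never rise. No other estimate falls. Part 4 follows. □

### 5.2. Convergence

**Theorem 5.2.** *For all rational $\varepsilon\ge0$ and $0<\delta<2(1+\varepsilon)$, CONVERGENCE is PSPACE-complete. It remains so on instances with graph $\Gamma$, an ε-consistent initial heuristic, and no ties.*

**Proof.** Membership is Proposition 2.2. For hardness, put $w=1+\varepsilon$ and choose a rational $\sigma\in[1/w,1]$ with
$$\delta\sigma<2,\qquad(1+\delta)\sigma>1.$$
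If $\delta<2$, take $\sigma=1$. Otherwise take $\sigma$ strictly between $\max\{1/w,\,1/(1+\delta)\}$ and $2/\delta$, which is possible since $\delta<2w$. Fix $n$ so large that
$$12\le\delta U<2n-2,\qquad(1+\delta)U>n+4w,\tag{7}$$
and put $a=\delta U/2$.

*Yes-instances.* After trial 1 we have $u(\mathrm{far})=1$. In trial 3, mid is safe by Lemmas 2.1 and 5.1. The initial limit is at least $(1+\delta)U>n+3$, so the subsequent moves to far and $g$ are safe as well. Trial 3 is therefore $(s,\mathrm{mid},\mathrm{far},g)$. It costs $n+3$ and leaves $u(\mathrm{mid})\le n+3-a$.

As long as hid is unvisited, Lemma 2.1 gives $u(s)\ge\min\{U,n+3\}$. Every later trial thus begins with $\theta\ge n+3$ and repeats this path. The path is ε-optimal, because $n+3=h(s)\le(1+\varepsilon)h^*(s)$ by Lemma 3.2.

*No-instances.* Trial 1 sets $u(\mathrm{old})=\sigma n$, and trial 2 sets $u(s)=U$. As long as far and hid are unvisited, the only crossed edge at $g$ is old–$g$. Every path from far to old that avoids $g$ costs at least $n$. Every such path from $s$ to old, other than the direct edge, costs more than 4. Lemma 2.1 therefore gives
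$$u(s)=U,\qquad u(\mathrm{far})\ge n+\sigma n,\qquad k(s,y)+u(y)>U\ \text{ for }y\ne\mathrm{old}.\tag{8}$$

Consider a trial after the second, with far and hid still unvisited. It starts with $\theta=U+2a$ and moves to mid, which is safe by Lemma 2.1. The limit is now $U+a$. By (7) and (8),
$$k(\mathrm{mid},\mathrm{far})+u(\mathrm{far})\ge2n+2-a+\sigma n>U+a.$$
So far is unsafe, and the problem solver returns to $s$ with $\theta=U$. By (8), only old is safe there. At old the limit is $\sigma n$, and the problem solver moves to $g$.

Far and hid remain unvisited, so every trial after the second follows this path. Its cost is
$$(1+\delta)U>n+4w\ge(1+\varepsilon)h^*(s),$$
where the last inequality uses the path through hid. None of these trials is ε-optimal. □

### 5.3. Monotonicity

The same state space shows that an easily predicted limit can be approached in a way that is hard to predict.

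**Theorem 5.3.** *Let $\varepsilon\ge0$ be rational, and let $\delta\ge2(1+\varepsilon)$ be rational or infinite. Then MONOTONICITY is PSPACE-complete. It remains so on instances with graph $\Gamma$, a consistent initial heuristic, and no ties. In particular, this holds for plain LRTA\*.*

**Proof.** Take $w=\sigma=1$, $n=10$ and $a=2$. Then $h_0$ is consistent, $h^*(s)=13$, and Lemma 5.1 applies. Since $\delta u(s)/2\ge13$, all moves of $(s,\mathrm{mid},\mathrm{far},g)$ are safe by Lemma 2.1. Hence $C_2=16$ and $C_i=13$ for all $i\ge3$.

Yes-instances have $C_1<16$, and no-instances have $C_1>17$. The costs are therefore nonincreasing exactly for no-instances. Since PSPACE is closed under complement, the theorem follows with Proposition 2.2. □

### 5.4. Summary and discussion

The failure in Theorem 5.2 can be large. For no-instances, the final trial cost divided by $h^*(s)$ is at least $(1+\delta)(\sigma n+4)/(4+n/w)$. This can be made arbitrarily close to
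$$(1+\varepsilon)(1+\delta)\min\{1,\,2/\delta\}.$$
At $\varepsilon=0.4$ and $\delta=2$, it is thus PSPACE-hard to distinguish an agent that settles within 1.4 times the optimal cost from one that pays more than 4.19 times that cost forever.

Binary encoding is essential. If all costs and initial estimates are polynomially bounded integers, the simulation in Appendix A.1 takes polynomial time. The graph $\Gamma$ contains the program of a counter machine, and we have not tried to make it small.

## 6. Related work

### 6.1. Analyses of real-time search

The closest work is that of Shimbo and Ishida [15]. Their Theorems 3.10 and 4.14 prove ε-optimal convergence for $\delta=\infty$ and for $\varepsilon=0$, $\delta\ge2$, respectively. Theorem 3.3 combines their arguments and identifies the limiting path. The quantity $H$ is the minimax path value that Dechter and Pearl [4] used to analyze best-first search.

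Koenig [11] bounds the number of moves of real-time search. Bulitko and Lee [3] analyze a family of algorithms with weights, deeper look-ahead and backtracking, and Sturtevant and Bulitko [16] prove lower bounds on repeated visits. These results measure the work that the agent performs. They do not exclude a fast off-line calculation of what it will do. We know of no earlier hardness result for that task.

### 6.2. Predicting iterative algorithms

Fearnley and Savani [8] proved PSPACE-completeness for predicting the simplex method under Dantzig's rule, by way of policy iteration. Balaji et al. [1] proved EXPTIME-completeness for predicting value iteration with a binary horizon. Both use Markov decision processes with stochastic transitions, whose size grows with the input.

Our transitions are deterministic and undirected, and our graph is fixed. In this setting, synchronous value iteration can be advanced exponentially many steps in polynomial time by min-plus matrix squaring. LRTA\* differs in that its estimates also determine which state is updated next. Such feedback does not automatically give our conclusion: termination of the rotor walk ARRIVAL is in NP ∩ coNP [6].

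### 6.3. Reversible computation

Appendix A.2 uses Bennett's idea of undoing auxiliary computations [2], and the idea of Lange, McKenzie and Tapp [13] of touring a configuration tree reversibly. We express the tour by the classical fact that the transpositions of a tree multiply to a single cycle [5]. Eppstein [7] proved completeness results for iterating reversible circuits and piecewise linear bijections. What is new here is that the restricted instruction (3) suffices, and that LRTA\* executes it on an undirected graph.

## 7. Summary and future directions

The two controls of εδ-LRTA\* interact. A larger weight requires a larger exploration bound, and the exact requirement is $\delta\ge2(1+\varepsilon)$. When it is met, the learned path is given by a simple recurrence. When a positive δ falls short of it, recognizing the instances on which learning still succeeds is PSPACE-complete. Even for plain LRTA\*, recognizing a monotone learning curve is PSPACE-complete.

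Our construction stores data in the initial estimates. It remains open whether MONOTONICITY is hard when these are all zero. It would also be useful to know whether prediction is easy on trees, which contain neither parallel lanes nor a ring.

## Appendix A. Proofs

### A.1. Proof of Proposition 2.2

Scale the input so that all costs and initial estimates are integers. The values of $h$ are bounded by Lemma 3.2.

A value of $u$ first becomes finite either through the first-trial update, where it is at most $C_1$, or by adding one edge cost to an existing finite value. It never increases afterward. So all finite values of $u$ are at most $C_1+|X|\max k$. By the bounds in Section 2.2, the tables and all trial costs have polynomial bit length.

Both tables change monotonically, so some trial after the first changes nothing. That trial then repeats forever. Simulating up to this trial, comparing successive costs, and comparing the last cost with $(1+\varepsilon)h^*(s)$ decides both problems in polynomial space. □

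### A.2. Proof of Proposition 4.2

Write $[\,\cdot\,]$ for the indicator of a condition. A *conditional addition* is an instruction
$$z_j\leftarrow z_j+a\,[z_i>b],$$
where $i\ne j$ and $a,b$ are integers. We first prove hardness using these instructions, and then implement them by exchanges.

**Lemma A.1.** *The problem of Proposition 4.2 is PSPACE-hard for sequences of integer translations and conditional additions acting on integer vectors, even when the number of registers and the sequence of pairs $(i,j)$ are fixed.*

**Proof.** Fix a deterministic Turing machine that decides a PSPACE-complete language in polynomial space. The standard simulation that stores the two halves of the tape as integers [9,14] gives a fixed deterministic counter machine. From an input word, one computes in polynomial time an initial configuration and a binary bound $M\ge1$ on all counter values in the run.

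Let the machine have $e$ counters and control states $1,\dots,Q$, with $Q$ the accepting state. Its bounded configurations form the set $\Omega=\{1,\dots,Q\}\times\{0,\dots,M\}^e$. Its transitions are given by a fixed number of rules of the form "if $\omega\in B_l$, go to $\omega+a_l$". The $B_l$ are disjoint boxes, each fixing the control state. We may assume that every rule changes the control state, and we shrink the boxes so that $B_l+a_l\subseteq\Omega$. No rule applies in a halting control state.

The sets $B_l$ and $B_l+a_l$ are disjoint. Let $\pi_l$ interchange $\omega$ and $\omega+a_l$ for every $\omega\in B_l$, and fix all other configurations. Let $\pi$ be the composition of all the $\pi_l$.

Form a multigraph on $\Omega$ by joining each configuration to its successor, if it has one. Let $T$ be the component of the initial configuration. It contains a halting configuration, so it has at most $|T|-1$ edges. Hence $T$ is a tree, and exactly one of its configurations has no successor. In particular, $T$ contains an accepting configuration if and only if the machine accepts.

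On $T$, the permutation $\pi$ is a product of the transpositions of all tree edges, each taken once. This product is a single cycle, because each successive transposition joins two different cycles of the partial product. So $N=|\Omega|$ iterations of $\pi$ visit all of $T$.

Reserve register 1 as a counter, initially zero. Let $F$ apply $\pi$ and then add $[\text{control state}>Q-1]$ to that register. Then $F^N(z)_1\ge1$ exactly when the machine accepts.

It remains to implement $\pi_l$. Use two auxiliary registers $f$ and $t$, initially zero. To add $\pm[\omega\in B]$ to $f$ for a box $B=\prod_j[p_j,q_j]$, first add
$$\sum_j\big([\omega_j>p_j-1]-[\omega_j>q_j]\big)$$
to $t$. This counts how many of the $e+1$ coordinates are in range. Add $\pm[t>e]$ to $f$, and then undo the additions to $t$.

Now perform
$$f\leftarrow f+[\omega\in B_l]-[\omega\in B_l+a_l];\qquad\omega\leftarrow\omega+fa_l;\qquad f\leftarrow f+[\omega\in B_l]-[\omega\in B_l+a_l].$$
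The middle step is available because $f=[f>0]+[f>-1]-1$ for $f\in\{-1,0,1\}$. The three steps apply $\pi_l$ and restore $f=0$.

Only the constants depend on the input word. During $N+1$ iterations, all registers have absolute value $O(M+N)$. □

**Lemma A.2.** *Let $m\ge6$, and suppose that two spare registers hold zero. On integer vectors with a given bound on their entries, a conditional addition among the other registers can be implemented by a program that restores the spare registers. Its shape depends only on $m$ and the registers involved, and its constants are computable in polynomial time.*

**Proof.** *Permutations.* Suppose three consecutive registers $(p,q,r)$ have absolute value less than $V$. Add $(6V,0,3V)$, apply an exchange with $c=8V$, and subtract $(0,3V,6V)$. The second case of (3) always applies, and the result is $(q,r,p)$.

These 3-cycles generate all even permutations of the registers. Since $m\ge5$, an even permutation can take any ordered triple of registers to consecutive positions. So on bounded inputs we can apply an exchange to any ordered triple, or rotate that triple. The shapes needed do not depend on the bound.

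*Transfers.* Apply an exchange with parameter $c$ to $(p,q,r)$. Move the third entry of the result to the front and subtract $c$ from it. This gives $(r,p,q)$ in the first case of (3), and $(p-c,q,r)$ in the second. A further exchange with parameter $c'$ yields the *transfer*
$$(p,q,r)\mapsto\begin{cases}(p,\,q,\,r)&\text{if }p<q<r<p+c',\\(p-c,\,q,\,r+c')&\text{if }q<r<p<q+c.\end{cases}\tag{A.1}$$

*Conditional addition.* Temporarily translate the tested register to $\nu=z_i-b-\frac12$, so that $|\nu|\ge\frac12$. Write $y=z_j$, and call the spare registers $e$ and $o$. Choose $V\ge1$ bounding $|\nu|$, $|y|$, $|a|$ and $|y+a|$ on all permitted inputs.

Perform the following four transfers. In each row, the displayed constants are added before the transfer and removed afterward.

| Triple | $c$ | $c'$ | Effect if initially $\nu>0$ |
|---|---|---|---|
| $(\nu,\ o-\frac14,\ e+\frac14)$ | $2V$ | $10V$ | $\nu$ falls by $2V$; $e=10V$ |
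| $(e,\ o+V,\ y+3V)$ | $10V$ | $10V+a$ | $e=0$; $y$ rises by $10V+a$ |
| $(y,\ o+2V,\ e+3V)$ | $10V$ | $10V$ | $y$ falls by $10V$; $e=10V$ |
| $(e,\ o+\frac14,\ \nu+2V)$ | $10V$ | $2V$ | $e=0$; $\nu$ rises by $2V$ |

To verify the table, let $\nu$ and $y$ denote the original values. If $\nu\le-\frac12$, the four triples are
$$(\nu,-\tfrac14,\tfrac14),\quad(0,V,y+3V),\quad(y,2V,3V),\quad(0,\tfrac14,\nu+2V).$$
Each satisfies the first condition of (A.1), so nothing changes. If $\nu\ge\frac12$, they are
$$(\nu,-\tfrac14,\tfrac14),\quad(10V,V,y+3V),\quad(y+a+10V,2V,3V),\quad(10V,\tfrac14,\nu).$$
Each satisfies the second condition. The net effect is to add $a$ to $y$ and to restore all other registers. □

To prove Proposition 4.2, take the sequence from Lemma A.1 and add at least two zero registers, so that $m\ge6$ is even. Replace each conditional addition using Lemma A.2. The resulting program has a fixed shape. No instruction increases the largest absolute register value by more than the largest absolute value of its constants. Adding these amounts, over one pass of the program, to the bound from Lemma A.1 gives a suitable $W$. □

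## References

[1] N. Balaji, S. Kiefer, P. Novotný, G.A. Pérez, M. Shirmohammadi, On the complexity of value iteration, in: Proc. ICALP 2019; arXiv:1807.04920.

[2] C.H. Bennett, Logical reversibility of computation, IBM J. Res. Develop. 17 (1973) 525–532.

[3] V. Bulitko, G. Lee, Learning in real-time search: A unifying framework, J. Artificial Intelligence Res. 25 (2006) 119–157.

[4] R. Dechter, J. Pearl, Generalized best-first search strategies and the optimality of A\*, J. ACM 32 (1985) 505–536.

[5] J. Dénes, The representation of a permutation as the product of a minimal number of transpositions, and its connection with the theory of graphs, Publ. Math. Inst. Hungar. Acad. Sci. 4 (1959) 63–71.

[6] J. Dohrau, B. Gärtner, M. Kohler, J. Matoušek, E. Welzl, ARRIVAL: A zero-player graph game in NP ∩ coNP, in: A Journey Through Discrete Mathematics, Springer, 2017, pp. 367–374.

[7] D. Eppstein, The complexity of iterated reversible computation, TheoretiCS 2 (2023); arXiv:2112.11607.

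[8] J. Fearnley, R. Savani, The complexity of the simplex method, in: Proc. STOC 2015, pp. 201–208.

[9] P.C. Fischer, A.R. Meyer, A.L. Rosenberg, Counter machines and counter languages, Math. Systems Theory 2 (1968) 265–283.

[10] T. Ishida, M. Shimbo, Improving the learning efficiencies of realtime search, in: Proc. AAAI-96, 1996, pp. 305–310.

[11] S. Koenig, The complexity of real-time search, Technical Report CMU-CS-92-145, Carnegie Mellon University, 1992.

[12] R.E. Korf, Real-time heuristic search, Artificial Intelligence 42 (1990) 189–211.

[13] K.-J. Lange, P. McKenzie, A. Tapp, Reversible space equals deterministic space, J. Comput. System Sci. 60 (2000) 354–367.

[14] M.L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.

[15] M. Shimbo, T. Ishida, Controlling the learning process of real-time heuristic search, Artificial Intelligence 146 (2003) 1–41.

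[16] N.R. Sturtevant, V. Bulitko, Scrubbing during learning in real-time heuristic search, J. Artificial Intelligence Res. 57 (2016) 307–343.
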